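\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ball}{\mathsf{Ball}}
\newcommand{\Point}{\mathsf{Point}}
\newcommand{\Probe}{\mathsf{Probe}}
\newcommand{\Prox}{\mathsf{Prox}}
\newcommand{\Sweep}{\mathsf{Sweep}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Var}{\operatorname{Var}}

\title{Gradient directions alone: acceleration under a fixed angular error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth convex minimization with an oracle that returns only a direction at angle at most $\theta$ to the gradient. The error is adversarial, and neither gradient norms nor function values are available. For every acute $\theta$ the rate $1/N$ is attained without any growth condition on the gradient estimate. For every fixed $\theta$ below an absolute constant we construct a deterministic method with the dimension-free rate $N^{-2+O(1/\ln(1/\theta))}$.
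\end{abstract}

\section{Introduction}
Our subject is the problem
\[
\min_{x\in\mathbb{R}^n} f(x),
\]
where $f$ is convex and $L$-smooth in the Euclidean norm:
\begin{equation}\label{smooth}
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|.
\end{equation}
Let $x^*$ be a minimizer and $f^*=f(x^*)$. A method is given $L$, a starting point $x^0$ and a bound $R\ge\|x^0-x^*\|$. Vasin~\cite{vasin} imposes two conditions on a gradient estimate $\widetilde\nabla f$, an angle condition and a growth condition:
\begin{gather}
\ip{\widetilde\nabla f(x)}{\nabla f(x)}\ge\gamma\|\widetilde\nabla f(x)\|\,\|\nabla f(x)\|,\qquad \gamma\in(0,1],\label{angle}\\
\nu\|\nabla f(x)\|\le\|\widetilde\nabla f(x)\|\le\rho\|\nabla f(x)\|.\label{growth}
\end{gather}
We write $\theta=\arccos\gamma$. Both conditions hold, with $\theta=\arcsin\alpha$, in the relative error model
\begin{equation}\label{relative}
\|\widetilde\nabla f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|,\qquad \alpha<1.
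\end{equation}
The main theorem of~\cite{vasin} states the following rate for gradient descent under \eqref{angle} and \eqref{growth}:
\begin{equation}\label{old}
f(x^N)-f^*=O\left(\frac{\rho^2}{\nu^2\gamma^2}\frac{LR^2}{N}\right).
\end{equation}

We remove condition \eqref{growth}. The length of the estimate then carries no information, so we normalize it. A query at $x$ returns a vector $d(x)$ with
\begin{equation}\label{oracle}
\|d(x)\|=1,\qquad \ip{d(x)}{\nabla f(x)}\ge\gamma\|\nabla f(x)\|,
\end{equation}
and nothing else. An adversary who sees the whole run may choose the answers.

For every $\gamma$, a short argument gives the bound \eqref{old} without the factor $\rho^2/\nu^2$ (Theorem~\ref{fw}). Our main result, Theorem~\ref{main}, improves the order as well. There are absolute constants $\theta_0,C>0$ such that, for $0<\theta\le\theta_0$, a deterministic method with $N$ queries to \eqref{oracle} achieves
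\begin{equation}\label{new}
f(x^N)-f^*=O\left(\frac{LR^2}{N^{\,2-C/\ln(1/\theta)}}\right).
\end{equation}
The hidden factor depends only on $\theta$, and $\theta$ does not have to decrease with $N$. Theorem~\ref{strong} gives the version for strongly convex functions.

Sections~\ref{sec:ideas} and~\ref{sec:motivation} describe the plan and the earlier work. Sections~\ref{sec:fw}--\ref{sec:search} build the parts of the method, and Section~\ref{sec:main} assembles them.

\section{Ideas behind the proof}\label{sec:ideas}
Let $\B(y,r)$ be the closed ball and $m_y(r)=\min_{\B(y,r)}f$. For a small $\eta>0$ we introduce two problems.
\begin{itemize}
\item $\Ball(y,r,\varepsilon)$, of \emph{size} $Lr^2/\varepsilon$: find $x\in\B(y,(1+\eta)r)$ with $f(x)\le m_y(r)+\varepsilon$.
\item $\Point(y,r,H)$, of \emph{size} $Lr/H$: find $p\in\B(y,r)$ and an oracle answer $d=d(p)$ with
\begin{equation}\label{point}
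\ip{d}{y-p}\ge r/40\qquad\text{or}\qquad\|\nabla f(p)\|\le H.
\end{equation}
\end{itemize}
In the first case of \eqref{point} we call the pair $(p,d)$ \emph{aligned}. We reduce each problem to the other.

An accelerated scheme of about $1/\tau$ steps tolerates angular errors of order $\tau^2$. It solves $\Ball$ through $\Point$ problems whose size is smaller by a factor of order $\tau^2$. It needs no gradient norms: a large gradient decreases the function, and a small one decreases the distance to the solution.

The reverse reduction is the main difficulty. The constant $1/40$ has to be reproduced exactly, since any loss would compound over an unbounded number of levels. We first locate a segment along which $f$ is almost affine. Near this segment, minimizing over a ball amounts to a proximal step on a hyperplane for a rescaled function. The unknown scale is the same at all points, so it never has to be estimated. We then nest heavy ball runs on the hyperplane. They preserve an error inequality that is impossible at the outermost level, unless an aligned pair has been met on the way.

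\section{Motivation for the direction model}\label{sec:motivation}
The assumptions on datasets in \cite[Section~7]{vasin} are designed to give \eqref{angle} for sampled gradients. It is observed there that \eqref{growth} cannot be guaranteed for them. This is the first reason to study \eqref{oracle}. A second reason is that comparisons of function values reveal the direction of the gradient but not its length~\cite{scheinberg}.

Most earlier work concerns model \eqref{relative}, which goes back to Polyak~\cite{polyak}. Gradient descent is analysed in~\cite{vernimmen}. For $\mu$-strongly convex functions, acceleration with $\alpha=O(\sqrt{\mu/L})$ is treated in \cite{gannot,kornilov,vasin,reagm}, and with $\alpha=O((\mu/L)^{1/4})$ in \cite{adaptive,longtails}. For convex functions the best published bound known to us is that of~\cite{longtails}:
\[
O\left(\sqrt{\frac{LR^2}{(1-\alpha)\varepsilon}}+\frac{\alpha^2LR^2}{(1-\alpha)\varepsilon}\right)
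\]
queries for accuracy $\varepsilon$. For fixed $\alpha>0$ this is still the rate $1/N$. Thus \eqref{new} improves it for small fixed $\alpha$, and does so with a weaker oracle.

Acceleration from comparisons is studied in \cite{lobanov,richtarik}. The closest result is that of Richt\'arik and Mahran~\cite{richtarik}. Their analysis uses unit gradients and allows direction errors of order $N^{-1/2}$ on average over $N$ iterations, and their method can also compare function values. In our setting the error is constant and comparisons are not available.

\section{Conditional gradient}\label{sec:fw}
We start with the Frank--Wolfe method~\cite{frank} on a ball enlarged by the factor $1/\gamma$. For exact directions it is normalized descent with weight decay~\cite{xie}, and the proof below is the standard one.

\begin{theorem}\label{fw}
Let $f$ be convex and satisfy \eqref{smooth}, let the oracle satisfy \eqref{oracle} with any $\gamma\in(0,1]$, and let $r>0$. The iterates
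\[
x^{k+1}=(1-t_k)x^k+t_k\Big(x^0-\frac r\gamma\, d(x^k)\Big),\qquad t_k=\frac2{k+2},
\]
stay in $\B(x^0,r/\gamma)$, and for $N\ge1$
\[
f(x^N)-m_{x^0}(r)\le\frac{8Lr^2}{\gamma^2(N+2)}.
\]
For $r=R$ the left side equals $f(x^N)-f^*$.
\end{theorem}
\begin{proof}
The iterates are convex combinations of points of $\B(x^0,r/\gamma)$. Let $u$ minimize $f$ on $\B(x^0,r)$ and put $\Delta_k=f(x^k)-f(u)$. By \eqref{oracle}, $\ip{\nabla f(x^k)}{x^0-\frac r\gamma d(x^k)-u}\le0$. Smoothness and convexity give
\[
\Delta_{k+1}\le(1-t_k)\Delta_k+2Lr^2t_k^2/\gamma^2 .
\]
The bound follows by induction, since $t_0=1$ and $(k+1)(k+3)\le(k+2)^2$.
\end{proof}

\begin{remark}
We do not use \eqref{old}. Its proof bounds the iterates through the inequality $\|\sum_j a_j\|^2\le2\sum_j\|a_j\|^2$ \cite[Lemma~4.2]{vasin}, which can fail for more than two terms. In Theorem~\ref{fw} the iterates are bounded by construction.
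\end{remark}

\section{Similar triangles without gradient norms}\label{sec:triangles}
From now on fix $\beta\in(0,1]$ and put
\begin{equation}\label{param}
\begin{gathered}
q=\frac{1+\beta}2,\qquad T(X)=\max\{1,X\}^q,\qquad K=\lceil C_0^{1/\beta}\rceil,\\
\sigma=K^{-5},\qquad\kappa=\sigma^3,\qquad\eta=\kappa^2,\qquad\tau=K^{-C_1}.
\end{gathered}
\end{equation}
We assume $\theta\le\tau^2$. Here $C_0,C_1$ are sufficiently large absolute constants. The letter $C$ denotes absolute constants that may change from line to line and do not depend on $C_0,C_1$. We may therefore use $K^\beta\ge C$, $K\ge C/\beta$ and $\tau\le K^{-C}$ freely.

If $\nabla f(p)\ne0$, then $d(p)$ is within distance $\theta$ of the unit gradient. Hence for all $x,p$
\begin{equation}\label{basic}
f(x)-f(p)\ge\|\nabla f(p)\|\big(\ip{d(p)}{x-p}-\theta\|x-p\|\big).
\end{equation}

In this section we reduce $\Ball$ to $\Point$. After a change of variables the ball is $\B(0,1)$. All points below lie in $\B(0,2)$, so $\theta\|x-p\|\le4\theta$ in \eqref{basic}. Algorithm~\ref{alg:epoch} couples two sequences as in \cite{nesterov,coupling}. The use of an implicit step inside such a scheme follows \cite{monteiro,carmon}.

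\begin{algorithm}[ht]
\caption{Epoch $(x,\Delta)$}\label{alg:epoch}
\begin{algorithmic}[1]
\State \textbf{Input:} $\Delta>0$ and $x\in\B(0,1+\eta)$ with $f(x)-m_0(1)\le\Delta$.
\State \textbf{Set} $z=0$, $a=\sqrt\tau$, $s=a\tau$.
\For{$k=1,\dots,\lceil3\cdot10^4/\tau\rceil$}
\State $y=(1-\tau)x+\tau z$, \ $(p,d)=\Point\big(y,s,\Delta/(10a)\big)$, \ $\varrho=\ip d{p-z}$.
\If{$\varrho\ge4a$, or both $\ip d{y-p}\ge s/40$ and $\varrho\ge-a/80$}
\State $x\gets p$, \ $\xi=10^{-4}\tau/\max\{\varrho,4a\}$ \Comment{serious step}
\Else
\State $\xi=a/100$ \Comment{null step}
\EndIf
\State $z\gets$ the projection of $z-\xi d$ onto $\B(0,1)$.
\EndFor
\State \textbf{Output:} the list of all points $p$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{epoch}
All points listed by Algorithm~\ref{alg:epoch} have norm at most $1+\eta-\tau\eta+s$. At least one of them satisfies $f(p)-m_0(1)\le\Delta/2$.
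\end{lemma}
\begin{proof}
If $\|x\|\le1+\eta$, then $\|p\|\le1+\eta-\tau\eta+s\le1+\eta$. This proves the first claim by induction.

Let $u$ minimize $f$ on $\B(0,1)$, and suppose that $f(p)-f(u)>\Delta/2$ at every step. Put $\delta=\Delta/(2\|\nabla f(p)\|)$. By \eqref{basic} and the definition of $y$,
\begin{equation}\label{margin}
\ip d{z-u}\ge\delta-\varrho-4\theta,\qquad(1-\tau)\ip d{x-p}=\ip d{y-p}+\tau\varrho .
\end{equation}
Consider $\Phi=(f(x)-f(u))/\Delta+\|z-u\|^2$. The update of $z$ changes $\Phi$ by at most $-2\xi\ip d{z-u}+\xi^2$.

In a serious step write $\bar\varrho=\max\{\varrho,4a\}$ and $c=10^{-4}$. Under either condition in line~5, \eqref{margin} gives $\ip d{x-p}-4\theta\ge\tau\bar\varrho/400$. By \eqref{basic}, $f(x)-f(p)\ge\Delta\tau\bar\varrho/(800\delta)$. Also $\ip d{z-u}\ge\delta-2\bar\varrho$ and $\xi^2\le c\tau$. By the inequality of arithmetic and geometric means, the change of $\Phi$ is at most
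\[
-\tau\Big(\frac{\bar\varrho}{800\,\delta}+\frac{2c\,\delta}{\bar\varrho}-5c\Big)\le-\tau\Big(\frac{\sqrt c}{10}-5c\Big)\le-c\tau .
\]

In a null step either $\varrho<-a/80$, or $\varrho<4a$ and the pair is not aligned. In the latter case $\delta\ge5a$ by \eqref{point}. In both cases $\ip d{z-u}\ge a/100$, so $\Phi$ again decreases by at least $c\tau$.

Initially $\|z-u\|\le1$. The first term of $\Phi$ starts at most $1$, changes only in serious steps, and is positive after each of them. So $\Phi$ decreases by at most $2$ in total, which contradicts the number of steps.
\end{proof}

Without function values we cannot tell which listed point is good. The next lemma serves in place of a comparison.

\begin{lemma}\label{merge}
Let $x',x''\in\B(0,3/2)$ and $H=\Delta/\tau$. With $C\ln(1/\tau)$ calls $\Point(\cdot,s,H)$ and one call $\Point(\cdot,100s,H)$ one finds a point $p$ within $100s$ of the segment $[x',x'']$ such that
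\[
f(p)\le\min\{f(x'),f(x'')\}+104a\Delta .
\]
\end{lemma}
\begin{proof}
We bisect the segment. At the current midpoint $v$ compute $(p,d)=\Point(v,s,H)$, and discard a half on which $\ip d{\cdot-v}\ge0$. Let $x$ be the original endpoint on the discarded side. Then $\ip d{x-p}\ge\ip d{v-p}\ge -s$, and \eqref{basic} gives $f(p)\le f(x)+2sH$ in both cases of \eqref{point}.

Stop when the length is at most $s$, and let $v$ be a point of the last segment. Each of its endpoints is either an original endpoint or a midpoint at which that side was discarded. Hence $\B(v,2s)$ contains a point $v'$ with $f(v')\le\min\{f(x'),f(x'')\}+2sH$.

Return $p$ from $\Point(v,100s,H)$. If the pair is aligned, then $\ip d{v'-p}\ge s/2$, so $f(p)\le f(v')$. Otherwise $f(p)\le f(v')+102sH$. Finally, $sH=a\Delta$.
\end{proof}

\begin{lemma}\label{ball}
A $\Ball$ problem of size $X\le\tau^{-3}$ can be solved with $11\tau^{-3}$ queries. Let $X>\tau^{-3}$, and suppose that every $\Point$ problem of size $X'\le10\tau^2X$ can be solved with $A\,T(X')$ queries. Then $11\tau^{-3}+CA\tau^\beta X^q$ queries suffice.
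\end{lemma}
\begin{proof}
In our normalization $X=L/\varepsilon$. Since $1/\gamma\le1+\eta$, Theorem~\ref{fw} with $\lceil10\tau^{-3}\rceil$ steps gives $x\in\B(0,1+\eta)$ with $f(x)-m_0(1)\le\Delta:=\tau^3L$. This proves the first claim.

While $\Delta>\varepsilon$, run Algorithm~\ref{alg:epoch} and merge its list by Lemma~\ref{merge} along a balanced binary tree. The tree has depth at most $C\ln(1/\tau)$. The resulting point has norm at most $1+\eta-\tau\eta+Cs\ln(1/\tau)\le1+\eta$. Its gap is at most $\Delta/2+Ca\Delta\ln(1/\tau)\le3\Delta/4$. Take it as the new $x$ and replace $\Delta$ by $3\Delta/4$.

One such round makes at most $C/\tau$ calls of size $10\tau^2L/\Delta$ and at most $C\tau^{-1}\ln(1/\tau)$ calls of size at most $100\tau^{5/2}L/\Delta$. Both of these numbers lie in $[1,10\tau^2X]$. So the round costs at most $CA\tau^{2q-1}(L/\Delta)^q$ queries. The costs of the rounds form a geometric series, and $2q-1=\beta$.
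\end{proof}

\section{Heavy ball with inexact proximal steps}\label{sec:heavy}
Let $h$ be a finite convex function on an affine subspace $\Pi$. For $x,y\in\Pi$ and $\lambda>0$ put
\[
h_\lambda(y)=\min_{x'\in\Pi}\Big\{h(x')+\frac{\|x'-y\|^2}{2\lambda}\Big\},\qquad
E_\lambda(y,x)=\frac1\lambda\Big(h(x)+\frac{\|x-y\|^2}{2\lambda}-h_\lambda(y)\Big).
\]
Write the minimizer as $y-\lambda g_\lambda(y)$. Then $g_\lambda=\nabla h_\lambda$ is $1/\lambda$-Lipschitz, and $g_\lambda(y)$ is a subgradient of $h$ at the minimizer. Let $v=(y-x)/\lambda$ and $e=v-g_\lambda(y)$. Strong convexity and the subgradient inequality give
\begin{gather}
\|e\|^2\le2E_\lambda(y,x),\label{err}\\
h(x')\ge h(x)+\ip{v-e}{x'-x}-\lambda\big(E_\lambda(y,x)-\tfrac12\|e\|^2\big)\qquad(x'\in\Pi).\label{subgrad}
\end{gather}
This description of an inexact proximal step is standard; see~\cite{schmidt}.

Fix $Y,x_0\in\Pi$ and $\Lambda>0$, and let $\lambda=\Lambda/(K+1)^2$ and $\chi=1/(20K)$. Take positive weights $\pi_1,\dots,\pi_M$ with sum $1$, such that neighbouring weights differ by a factor at most $1+\chi$. Put $\pi_0=\pi_1$, $\pi_{M+1}=0$, $\pi_*=\max\{\pi_1,\pi_M\}$ and $x_{-1}=x_0$. For $k=1,\dots,M$ define
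\begin{equation}\label{hb}
(K+1)^2y_k=Y+(K^2+2K)x_{k-1}+K^2\frac{\pi_{k-1}}{\pi_k}(x_{k-1}-x_{k-2}),
\end{equation}
and let $x_k\in\Pi$ be any point, regarded as an approximate proximal point of $y_k$. The output $x^+$ is the average of $x_1,\dots,x_M$ with weights proportional to $\tilde\pi_k=(1+2K)\pi_k-2K\pi_{k+1}>0$.

This is a proximal form of the heavy ball method~\cite{polyak}, in the spirit of~\cite{guler}. We need two features of \eqref{lossless} below: the errors enter with coefficient exactly one, and a variance is subtracted.

\begin{lemma}\label{heavy}
Let $E_0=E_\Lambda(Y,x_0)$, $E_k=E_\lambda(y_k,x_k)$, $v_k=(y_k-x_k)/\lambda$, $\bar v=\sum_{k\ge1}\pi_kv_k$ and $v^+=(Y-x^+)/\Lambda$.

\textup{(i)} If $E_0,\dots,E_{k-1}\le D^2$, then
\[
\|g_\lambda(y_k)-g_\Lambda(Y)\|\le CK^2D,\qquad\|y_k-Y\|\le\Lambda\big(\|g_\Lambda(Y)\|+CD\big).
\]

\textup{(ii)} If $E_0,\dots,E_M\le D^2$, then $\|v^+-g_\Lambda(Y)\|\le CD$, $\|v^+-\bar v\|\le CK\pi_*D$, and
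\begin{equation}\label{lossless}
E_\Lambda(Y,x^+)\le\sum_{k=1}^M\pi_kE_k-\frac1{CK^2}\sum_{k=1}^M\pi_k\|v_k-\bar v\|^2+CK\pi_*D^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $g=g_\Lambda(Y)$ and $\bar x=Y-\Lambda g$. Replace $h(x)$ by $(h(\bar x+\Lambda x)-h(\bar x))/\Lambda-\ip gx$, $x_k$ by $(x_k-\bar x)/\Lambda$, and $y_k$ by $(y_k-\lambda g-\bar x)/\Lambda$. This preserves \eqref{hb} and all errors, and subtracts $g$ from $v_k$, $v^+$ and $g_\lambda(y_k)$. So we may assume
\[
Y=0,\qquad\Lambda=1,\qquad h\ge h(0)=0,\qquad E_\Lambda(Y,x)=h(x)+\tfrac12\|x\|^2 .
\]
Put $s_k=K(x_k-x_{k-1})$ and $z_k=x_k+2s_k$, so that $s_0=0$ and $z_0=x_0$. Then \eqref{hb} reads
\begin{equation}\label{dyn}
\pi_k(v_k+z_k)=-K(\pi_ks_k-\pi_{k-1}s_{k-1}).
\end{equation}
Apply \eqref{subgrad} at $x_k$, for $x'=0$ with weight $1$ and for $x'=x_{k-1}$ with weight $2K$. Since $(1+2K)\lambda\le1$ and $-\ip e{z_k}\le\frac12\|e\|^2+\frac12\|z_k\|^2$, we get
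\begin{equation}\label{one}
(1+2K)h(x_k)-2Kh(x_{k-1})\le\ip{v_k+z_k}{z_k}-\tfrac12\|z_k\|^2+E_k .
\end{equation}
Expanding $\|z_k-c\|^2$ shows that for every vector $c$
\begin{equation}\label{two}
(1+2K)\|x_k-c\|^2-2K\|x_{k-1}-c\|^2\le\|z_k-c\|^2-4\|s_k\|^2 .
\end{equation}

\emph{Boundedness.} By \eqref{dyn},
\[
v_k+z_k=-\tfrac K2(z_k-z_{k-1})+\tfrac12s_k+K\big(\tfrac{\pi_{k-1}}{\pi_k}-1\big)s_{k-1}.
\]
Therefore
\[
\ip{v_k+z_k}{z_k}\le-\tfrac K4\big(\|z_k\|^2-\|z_{k-1}\|^2\big)+\tfrac18\|z_k\|^2+\tfrac12\|s_k\|^2+\tfrac1{20}\|s_{k-1}\|\|z_k\|.
\]
Add a quarter of \eqref{two}, with $c=0$, to \eqref{one}. For $W_k=2h(x_k)+\frac12\|x_k\|^2+\frac14\|z_k\|^2$ this yields
\[
K(W_k-W_{k-1})+\tfrac12W_k\le E_k+\tfrac1{20}\|s_{k-1}\|\|z_k\|.
\]
We have $\|s_k\|^2\le2W_k$ and $\|z_k\|^2\le4W_k$. So $W_k\ge W_{k-1}$ implies $W_k\le3E_k$. Also $W_0\le2E_0$. Hence $W_k\le3\max_{j\le k}E_j$.

Under the assumption of (i), \eqref{hb} now gives $\|y_k\|\le CD$, and so $\|g_\lambda(y_k)\|\le CD/\lambda$. Undoing the normalization proves (i). Under the assumption of (ii), all of $x_k,s_k,z_k,x^+$ have norm at most $CD$. This gives the first bound in (ii).

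\emph{Averaging.} Let $\Av$ and $\Var$ denote the mean and variance over $k=1,\dots,M$ with weights $\pi_k$. Put $\bar z=\Av z$ and $t=2K\pi_1$. For every sequence $(a_k)$,
\begin{equation}\label{abel}
\Av\big[(1+2K)a_k-2Ka_{k-1}\big]=\sum_{k=1}^M\tilde\pi_ka_k-ta_0 .
\end{equation}
In particular $\sum\tilde\pi_k=1+t$ and $x^+=(\bar z+tx_0)/(1+t)$. Summing \eqref{dyn} gives $\bar v+\bar z=-K\pi_Ms_M$. Since $v^+=-x^+$, the second bound in (ii) follows.

By convexity and $h\ge0$, we have $h(x^+)\le\sum\tilde\pi_kh(x_k)$ and $\|x^+\|^2\le\|\bar z\|^2+t\|x_0\|^2$. Averaging \eqref{one} therefore gives
\[
E_\Lambda(Y,x^+)\le\Av E_k+\Av\ip{v_k+z_k}{z_k}-\tfrac12\Var z+tE_0 .
\]
Summation by parts in \eqref{dyn} gives
\begin{align*}
\Av\ip{v_k+z_k}{z_k}&=\sum_{k=1}^{M-1}\pi_k\ip{s_k}{(1+2K)s_{k+1}-2Ks_k}-K\pi_M\ip{s_M}{z_M}\\
&\le\sum_{k=1}^{M-1}\pi_k\big[(K+\tfrac12)\|s_{k+1}\|^2-(K-\tfrac12)\|s_k\|^2\big]+CK\pi_*D^2\\
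&\le1.1\Av\|s_k\|^2+CK\pi_*D^2 .
\end{align*}
By \eqref{two} with $c=\bar z$ and by \eqref{abel}, $\Var z\ge4\Av\|s_k\|^2-CK\pi_*D^2$. We apply this to three quarters of the term $\frac12\Var z$ and obtain
\[
E_\Lambda(Y,x^+)\le\Av E_k-0.4\Av\|s_k\|^2-\tfrac18\Var z+CK\pi_*D^2 .
\]
Finally, \eqref{dyn} gives $\Var v\le2\Var z+2\Av\|v_k+z_k\|^2\le2\Var z+CK^2\Av\|s_k\|^2$. This proves \eqref{lossless}.
\end{proof}

\section{Search for an aligned gradient}\label{sec:search}
We now reduce $\Point$ to $\Ball$. Every procedure in this section has arguments $(y,r,H)$ and size $X=Lr/H$. By construction it calls $\Ball$ only with sizes $X'\le K^C\max\{1,X\}$. We assume that each such call costs at most $A'T(X')$ queries, where $A'\ge1$.

Let $w_y(t)=\|\nabla f(x)\|$, where $x$ is a minimizer of $f$ on $\B(y,t)$. For $t>0$ optimality gives $\nabla f(x)=w_y(t)(y-x)/t$. By convexity,
\begin{equation}\label{slope}
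m_y(t')\ge m_y(t)-w_y(t)(t'-t)\qquad(t,t'\ge0).
\end{equation}
We call $w_y$ the \emph{slope}. By \eqref{slope} it is nonincreasing, and $w_y(0)=\|\nabla f(y)\|$.

\subsection{Slowly varying slope}
\begin{lemma}\label{probe}
There is a procedure $\Probe(y,\ell,H)$ that makes at most $K^CA'T(L\ell/H)$ queries. It either reports failure or returns $p$ and $d=d(p)$ with
\begin{equation}\label{test}
\ell\le\|y-p\|\le2\ell,\qquad\Big\|d-\frac{y-p}{\|y-p\|}\Big\|\le\frac1{100}.
\end{equation}
It does not fail in either of the following cases:
\[
\textup{(a)}\ \ \|\nabla f(y)\|\ge1000L\ell;\qquad\qquad\textup{(b)}\ \ H\le w_y(2\ell)\ \text{ and }\ w_y(\ell)\le180H .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the procedure.} First test \eqref{test} at $p=y-\ell d(y)$. In case (a) the unit gradients at $y$ and $p$ differ by at most $1/500$, so this test is passed.

If it is not passed, put $\omega=\kappa\ell/10$. For each $t\in\{\ell,\ell+\omega,\dots,2\ell-\omega\}$ compute
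\begin{gather*}
a_+=\Ball(y,t,\eta H\ell),\qquad a_-=\Ball(y,t+\omega,\eta H\ell),\\
c=\frac{a_++a_-}2,\qquad u=\frac{y-a_+}{\|y-a_+\|},\qquad\Pi=c+u^\perp,
\end{gather*}
and run $\Prox(c,\omega/100,1/2)$ from Algorithm~\ref{alg:prox}. To \emph{slide} a point $x$ by $\delta$ means to move it along the segment towards $a_+$ (if $\delta>0$) or $a_-$ (if $\delta<0$) until $\ip ux$ has changed by $\delta$. We abandon a value of $t$ as soon as an operation is undefined. If no test is ever passed, we report failure.

\begin{algorithm}[ht]
\caption{$\Prox(Y,\Lambda,\zeta)$}\label{alg:prox}
\begin{algorithmic}[1]
\State Compute $\tilde x=\Ball(Y+\Lambda u,\Lambda,\eta H\Lambda)$. Slide it to a point $\hat x\in\Pi$. Put $\hat v=(Y-\hat x)/\Lambda$.
\State If $\Lambda\le H/L$, query $d(\hat x)$. If \eqref{test} holds for $p=\hat x$, end $\Probe$ with this pair; if not, \textbf{return} $\hat x$.
\State If $\|\hat v\|\ge2\sigma$ or $\zeta\ge2$, \textbf{return} $\hat x$.
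\State Put $j=\lceil40K\ln(2K^2/\zeta)\rceil$, \ $M=2j+1$, \ $\pi_k\propto(1+\chi)^{-|k-j-1|}$, \ $\zeta_k=\zeta\big/\big(2\sqrt{\pi_k}\sum_{i=1}^M\sqrt{\pi_i}\big)$.
\State Run \eqref{hb} from $x_0=\hat x$ with $x_k=\Prox\big(y_k,\Lambda/(K+1)^2,\zeta_k\big)$, and \textbf{return} $x^+$.
\end{algorithmic}
\end{algorithm}

\emph{Step 2: the cost.} In line~4 we have $\zeta<2$ and $\sum_i\sqrt{\pi_i}\le C\sqrt K$. Hence
\begin{equation}\label{weights}
\pi_*\le\frac\zeta{K^2},\qquad\sum_{k=1}^M\pi_k\zeta_k=\frac\zeta2,\qquad\sum_{k=1}^M\frac1{\zeta_k}\le\frac{CK}\zeta,\qquad M\le\frac{CK^2}\zeta .
\end{equation}
The sum of $1/\zeta$ over the calls at depth $i$ is thus at most $2(CK)^i$. So there are at most $CK^2(CK)^i$ calls at depth $i$.

Let $\bar X=\max\{1,L\ell/H\}$. Depth $i$ occurs only if $(K+1)^{2i-2}\le\bar X$. The $\Ball$ problems at this depth have size at most $K^C\bar X(K+1)^{-2i}$, and this bound is at least $1$. There are $10/\kappa$ values of $t$. The total cost is therefore at most
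\[
K^CA'\bar X^q\sum_{i\ge0}(CK)^iK^{-(1+\beta)i}\le2K^CA'\bar X^q .
\]

\emph{Step 3: an almost affine segment.} Assume (b). Since $(1+\kappa)^{10/\kappa}>180$, one of the values $t$ satisfies $w_y(t)\le(1+\kappa)w_y(t+\omega)$. Fix it. Let $w=w_y(t)\ge H$, let $x^\circ$ minimize $f$ on $\B(y,t)$, and put
\[
u^\circ=\frac{y-x^\circ}t=\frac{\nabla f(x^\circ)}w,\qquad h(x)=\frac{f(x)-f(x^\circ)}w-\ip{u^\circ}{x-x^\circ}.
\]
The function $h$ is convex, nonnegative and $L/H$-smooth. It is used only in the analysis.

Let $(a,t')$ be $(a_+,t)$ or $(a_-,t+\omega)$. By \eqref{slope}, $m_y(t')\le f(x^\circ)-(1-\kappa)w(t'-t)$. Hence
\[
0\le h(a)\le\ip{u^\circ}{y-a}-t'+\kappa\omega+\eta\ell .
\]
Also $\|y-a\|\le(1+\eta)t'$ and $\eta\ell=10\kappa\omega$. It follows that
\begin{equation}\label{ends}
h(a)\le C\kappa\omega,\qquad|\ip{u^\circ}{y-a}-t'|\le C\kappa\omega,\qquad\|y-a-t'u^\circ\|^2\le C\ell\kappa\omega\le C\omega^2 .
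\end{equation}
Consequently $\|u-u^\circ\|\le C\kappa$, $\|a_\pm-c\|\le C\omega$ and $\pm\ip u{a_\pm-c}\ge0.4\,\omega$. So any $x\in\B(c,\omega/10)$ can be slid by any $\delta$ with $|\delta|\le\omega/10$. The slide covers a fraction at most $4|\delta|/\omega$ of the segment. By convexity, the resulting point $x'$ satisfies
\begin{equation}\label{slide}
\|x'-x\|\le C|\delta|,\qquad h(x')\le h(x)+C\kappa|\delta| .
\end{equation}

\emph{Step 4: line~1 is an approximate proximal step.} We use the notation of Section~\ref{sec:heavy} for the restriction of $h$ to $\Pi$. Call $(Y,\Lambda)$ \emph{admissible} if
\[
Y\in\Pi,\qquad\|Y-c\|+\Lambda\le\omega/100,\qquad\|g_\Lambda(Y)\|\le3\sigma .
\]
We claim that there is an absolute constant $C_2$ such that, for admissible pairs,
\begin{equation}\label{crude}
E_\Lambda(Y,\hat x)\le b^2:=C_2\sigma^3 .
\end{equation}

Let $g=g_\Lambda(Y)$. Slide $Y-\Lambda g$ by $\delta=\Lambda(\frac12\|g\|^2+C'\sigma^3)$ to a point $x'$. For a large enough absolute constant $C'$,
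\[
\|x'-Y-\Lambda u\|^2\le(\Lambda-\delta)^2+(\Lambda\|g\|+C\delta)^2\le\Lambda^2 .
\]
Thus $f(\tilde x)\le f(x')+\eta w\Lambda$. On $\B(Y,3\Lambda)$ the function $h(x)+\ip u{x-Y}$ equals $f/w$ plus a constant, up to an error $C\kappa\Lambda$. By \eqref{slide} its value at $x'$ is at most $h_\Lambda(Y)+C\kappa\Lambda$, so a bound of the same form holds at $\tilde x$.

Put $\tilde\delta=\ip u{\tilde x-Y}$ and $\varrho=\|\tilde x-Y\|\le3\Lambda$. From \eqref{slide} and from $\|\tilde x-Y-\Lambda u\|\le(1+\eta)\Lambda$ we get
\begin{equation}\label{height}
h(\hat x)+\tilde\delta\le h_\Lambda(Y)+C\kappa\Lambda,\qquad\frac{\varrho^2}{2\Lambda}\le\tilde\delta+2\eta\Lambda .
\end{equation}
On the other hand, $h(\hat x)\ge h_\Lambda(\hat x)\ge h_\Lambda(Y)-3\sigma\|\hat x-Y\|$ and $\|\hat x-Y\|\le C\varrho$. So $\tilde\delta\le C\sigma\varrho+C\kappa\Lambda$. With \eqref{height} this gives $\varrho\le C\sigma\Lambda$ and $|\tilde\delta|\le C\sigma^2\Lambda$. Therefore
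\[
\frac{\|\hat x-Y\|^2}{2\Lambda}\le\frac{(\varrho+C|\tilde\delta|)^2}{2\Lambda}\le\tilde\delta+C\sigma^3\Lambda .
\]
Together with the first inequality in \eqref{height}, this proves \eqref{crude}. Note that $K^2b/\sigma=\sqrt{C_2/K}$ is as small as we wish.

\emph{Step 5: the test in line~2.} Suppose that an admissible call has $\Lambda\le H/L$ and $\|\hat v\|<2\sigma$. We show that it passes the test.

The component of $\nabla h(Y-\Lambda g)$ along $\Pi$ is $g$. By \eqref{err} and \eqref{crude}, $\hat x$ is within $2b\Lambda$ of $Y-\Lambda g$. By smoothness, the component of $\nabla h(\hat x)$ along $\Pi$ has norm at most $3\sigma+2b$. Next, $\|\hat x-c\|\le\omega/100$, and
\[
\ip{\nabla h(\hat x)}{a_\pm-\hat x}\le h(a_\pm)\le C\kappa\omega .
\]
These two inequalities bound the component along $u$ by $C\sigma$ in absolute value. Hence $\|\nabla f(\hat x)/w-u^\circ\|\le C\sigma$. By \eqref{ends} and $\|y-a\|\le(1+\eta)t'$, we also have $t\le\|y-\hat x\|\le t+\omega$ and $\|y-\hat x-tu^\circ\|\le C\kappa\ell$. So \eqref{test} holds.

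\emph{Step 6: some test is passed.} Suppose that none is. We prove, by induction from the leaves of the recursion, that every admissible call returns a point $x$ with
\begin{equation}\label{inv}
E_\Lambda(Y,x)\le b^2\min\Big\{10,\ \frac{\|v\|^2}{\sigma^2}-1+\zeta\Big\},\qquad v=\frac{Y-x}\Lambda .
\end{equation}
If the call returns in line~2 or~3, then $\|\hat v\|\ge2\sigma$ or $\zeta\ge2$; for line~2 this is Step~5. In this case \eqref{inv} follows from \eqref{crude}.

Otherwise $\zeta<2$ and $\|g_\Lambda(Y)\|\le2\sigma+2b$. Apply Lemma~\ref{heavy}(i) with $D^2=10b^2$ for $k=1,2,\dots$ in turn. It gives $\|g_\lambda(y_k)\|\le3\sigma$ and $\|y_k-Y\|\le\Lambda/2$. So each inner call is admissible and satisfies \eqref{inv}. Put $V=\sum\pi_k\|v_k-\bar v\|^2$. By \eqref{lossless} and \eqref{weights},
\[
E_\Lambda(Y,x^+)\le b^2\Big(\frac{\|\bar v\|^2+V}{\sigma^2}-1+\frac\zeta2\Big)-\frac V{CK^2}+CK\pi_*b^2 .
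\]
The terms with $V$ have a nonpositive sum, because $b^2/\sigma^2=C_2K^{-5}$. Lemma~\ref{heavy}(ii) also gives $\|v^+\|\le3\sigma$ and $\|\bar v\|^2\le\|v^+\|^2+CK\pi_*\sigma^2$. Since $CK\pi_*\le C\zeta/K\le\zeta/2$, we obtain
\[
E_\Lambda(Y,x^+)\le b^2\big(\|v^+\|^2/\sigma^2-1+\zeta\big)\le10b^2 .
\]
This proves \eqref{inv}.

The outermost call has $Y=c$, $\Lambda=\omega/100$ and $\zeta=1/2$. As $h\ge0$, we have $\frac\Lambda2\|g_\Lambda(c)\|^2\le h_\Lambda(c)\le h(c)\le C\kappa\omega$. Thus $\|g_\Lambda(c)\|\le C\sigma^{3/2}$, and the call is admissible. By \eqref{err} and \eqref{inv}, its output has $\|v\|\le C\sigma^{3/2}\le\sigma/2$. Then \eqref{inv} gives $E_\Lambda(c,x)\le-b^2/4$, which is impossible.
\end{proof}

\subsection{Arbitrary slope}
The slope may drop too fast for case (b). However, success of $\Probe$ can be verified, and failure gives information on the slope. We use this at many scales.

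\begin{lemma}\label{sweep}
There is a procedure $\Sweep(y,r,G)$ that makes at most $K^CA'T(Lr/G)$ queries and returns one of the following:
\begin{itemize}
\item a point $p\in\B(y,r)$ and $d=d(p)$ with $\ip d{y-p}\ge r/20$;
\item a point $z\in\B(y,r/2)$ with $f(z)\le m_y(r)+KGr$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $F(z)=f(z)-m_y(r)$. First call $\Probe(y,r/12,G)$. If it succeeds, return its pair. If not, case (a) gives $F(y)\le100Lr^2$. Start from $z=y$ and $H=Lr$. While $H>G$, halve $H$ and perform the stage described next. At the end return $z$.

Put $\ell_i=12^{-i}r$ and $H_i=12^{(1/q-1)i}H$. Let $I$ be the least $i\ge1$ with $H_i\ge1000L\ell_i$. A \emph{move} calls
\[
\Probe(z_i,\ell_i,H_i),\qquad z_i=z+\frac{\ell_i}r(y-z),
\]
for $i=I,I-1,\dots,1$, until some call returns a pair $(p,d)$. If $\ip d{y-p}\ge r/20$, then $\Sweep$ returns this pair. Otherwise we set $z\gets p$ and say that the move has length $\ell_i$. The stage ends when the lengths add up to at least $6r$, or when all calls of a move fail.

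\emph{Successful moves.} Assume $\|z-y\|\le r/2$, so that $\|z_i-z\|\le\ell_i/2$. Then $p\in\B(y,r)$. If $\ip d{y-p}<r/20$, then \eqref{test} gives $\ip{z_i-p}{y-p}\le0.12\,\ell_ir$. Hence
\[
\|p-y\|^2\le\|z_i-y\|^2+0.24\,\ell_ir\le\frac{r^2}4-\frac{\ell_ir}4+0.24\,\ell_ir\le\frac{r^2}4 .
\]
So $z$ stays in $\B(y,r/2)$. By \eqref{basic} and \eqref{test}, $f(z)-f(p)\ge\ell_i\|\nabla f(p)\|/3$. Since $F(p)\le2r\|\nabla f(p)\|$, we get $F(z)\ge(1+\ell_i/(6r))F(p)$. Moves of total length $6r$ therefore at least halve $F$.

\emph{A failed move.} Suppose that all $I$ calls fail. We claim that $w_z(3\ell_i)\le3H_i$ for $1\le i\le I$. For $i=I$, case (a) gives $\|\nabla f(z_I)\|<H_I$, so even $w_z(0)\le2H_I$. Let $i<I$ and $\ell=\ell_i$. By \eqref{slope} and inclusions of balls,
\begin{align*}
\tfrac\ell4\,w_{z_i}(\ell)&\le m_{z_i}(\tfrac{3\ell}4)-m_{z_i}(\ell)\le m_z(\tfrac\ell4)-m_z(\tfrac{3\ell}2)\le\tfrac{5\ell}4\,w_z(\tfrac\ell4),\\
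\tfrac\ell2\,w_z(3\ell)&\le m_z(\tfrac{5\ell}2)-m_z(3\ell)\le m_{z_i}(2\ell)-m_{z_i}(\tfrac{7\ell}2)\le\tfrac{3\ell}2\,w_{z_i}(2\ell).
\end{align*}
Since $\ell/4=3\ell_{i+1}$, the first line and the claim for $i+1$ give $w_{z_i}(\ell)\le15H_{i+1}\le180H_i$. The call failed, so $w_{z_i}(2\ell)<H_i$ by case (b). The second line now gives the claim for $i$.

Apply \eqref{slope} between consecutive radii in the list $0,3\ell_I,\dots,3\ell_1,2r$. This gives
\[
F(z)\le f(z)-m_z(2r)\le C\sum_{i=1}^I\ell_iH_i\le CHr\sum_{i\ge1}12^{-\beta i}\le KHr .
\]
By induction over the stages, $F(z)\le KHr$ at the end of each stage, whichever way it ends. This proves correctness.

\emph{Cost.} We have $L\ell_i/H_i=12^{-i/q}Lr/H$. Unless $I=1$, this is at least $1/C$ for all $i\le I$. In either case $T(L\ell_i/H_i)\le C12^{-i}T(Lr/H)$. So a move of length $\ell$ costs at most $K^CA'(\ell/r)T(Lr/H)$. A last move that fails or returns a pair obeys the same bound with $\ell=\ell_1$. Hence a stage costs at most $K^CA'T(Lr/H)$, and these bounds form a geometric series.
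\end{proof}

\begin{lemma}\label{rough}
The problem $\Point(y,r,H)$, with $1/20$ in place of $1/40$, can be solved with $K^CA'T(Lr/H)$ queries.
\end{lemma}
\begin{proof}
Put $G=H/(50K)$, $z_0=y$ and $r_j=2^{-j}r$. Call $\Sweep(z_j,r_j,G)$ for $j=0,1,\dots$, and denote a returned point of the second kind by $z_{j+1}$. The balls $\B(z_j,r_j)$ are nested, so
\[
f(z_j)-m_{z_j}(r_j)\le2KGr_j\qquad(j\ge1).
\]
If a pair is returned for $j=0$, we are done. If a pair is returned for some $j\ge1$, then \eqref{basic} gives $(\frac1{20}-\theta)\|\nabla f(p)\|\le2KG$, and so $\|\nabla f(p)\|\le H$.

If we reach $j\ge1$ with $r_j\le G/L$, we stop and return $z_j$ with $d(z_j)$. Here smoothness gives $r_j\|\nabla f(z_j)\|-Lr_j^2/2\le2KGr_j$, so $\|\nabla f(z_j)\|\le H$. The cost bounds of the calls decrease geometrically.
\end{proof}

It remains to remove the factor $K^C$ from the leading term. We do this by shrinking the ball first.

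\begin{lemma}\label{fine}
A $\Point$ problem of size $X$ can be solved with $A'(CX^q+K^C)$ queries.
\end{lemma}
\begin{proof}
Put $y_0=y$, $r_j=2^{-j}r$ and $\delta_j=2^{-j/2}/400$. Choose $J\le C\ln K$ so that $2^{J/2}$ exceeds the factor $K^C$ of Lemma~\ref{rough}. For $0\le j<J$ let
\[
x_j=\Ball(y_j,r_j,\delta_jr_jH),\qquad y_{j+1}=y_j+\frac{x_j-y_j}{2(1+\eta)} .
\]
The balls $\B(y_j,r_j)$ are nested. Return the pair $(p,d)$ that Lemma~\ref{rough} gives for $(y_J,r_J,H)$. The problems defining $x_j$ have sizes $400\cdot2^{-j/2}X$, and the last problem has size $2^{-J}X$. This gives the stated cost.

Suppose that $\|\nabla f(p)\|>H$. Let $e$ be the unit gradient at $p$, and put $c_j=\ip e{y_j-p}/r_j\le1$. Then $c_J\ge\frac1{20}-\theta$. Since $p\in\B(y_j,r_j)$, convexity gives $\ip e{x_j-p}\le\delta_jr_j$. By the definition of $y_{j+1}$, it follows that $c_{j+1}\le c_j+\eta+\delta_j$. Therefore
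\[
\frac{\ip d{y-p}}r\ge c_0-\theta\ge\frac1{20}-2\theta-J\eta-\sum_{j\ge0}\delta_j\ge\frac1{40}.\qedhere
\]
\end{proof}

\section{Recursive method}\label{sec:main}
\subsection{Convex case}
\begin{theorem}\label{main}
There is an absolute constant $C_*$ with the following property. Let $f$ be convex and satisfy \eqref{smooth}, let $\beta\in(0,1]$, and let the oracle satisfy \eqref{oracle} with $\theta=\arccos\gamma\le e^{-C_*/\beta}$. Given $x^0,L,R,\beta$ and $\varepsilon\in(0,LR^2]$, a deterministic method finds a point $x$ with $f(x)-f^*\le\varepsilon$ after at most
\[
e^{C_*/\beta}\left(\frac{LR^2}\varepsilon\right)^{(1+\beta)/2}
\]
queries.
\end{theorem}
\begin{proof}
Take the parameters \eqref{param}. For large $C_*$ the hypothesis implies $\theta\le\tau^2$. Put $A=\tau^{-4}$. We show that every $\Point$ problem of size $X$ can be solved with $A\,T(X)$ queries, by induction over dyadic ranges of $X$.

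Let $X\le1/\tau$. The $\Ball$ problems used in Lemma~\ref{fine} have size at most $K^C/\tau\le\tau^{-3}$. By Lemma~\ref{ball} we may take $A'=11\tau^{-3}$. The cost is at most $11\tau^{-3}(CX^q+K^C)\le A\,T(X)$.

Let $X>1/\tau$, and assume the claim for sizes up to $X/2$. The $\Ball$ problems used in Lemma~\ref{fine} have size at most $K^CX$. Lemma~\ref{ball} reduces them to $\Point$ problems of size at most $10\tau^2K^CX\le X/2$. Since $\tau^{-3}\le\tau^\beta A$, we may take $A'=C\tau^\beta A$. Also $K^C\le\tau^{-1/2}\le X^q$. So the cost is at most $C\tau^\beta AX^q\le AX^q$, because $\tau^\beta\le K^{-\beta}\le1/C_0$. This completes the induction.

Now solve $\Ball(x^0,R,\varepsilon)$ by Lemma~\ref{ball}, and note that $m_{x^0}(R)=f^*$. The cost is at most $C\tau^{-4}(LR^2/\varepsilon)^q$. By \eqref{param}, $C\tau^{-4}\le e^{C_*/\beta}$ for large $C_*$.
\end{proof}

\begin{remark}
For $0<\theta\le\theta_0:=e^{-C_*}$ choose $\beta=C_*/\ln(1/\theta)$. Given $N\ge1/\theta$, take $\varepsilon=LR^2(\theta N)^{-1/q}$. Since $2-2\beta\le1/q\le2$, the output $x^N$ after at most $N$ queries satisfies
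\[
f(x^N)-f^*\le\frac{LR^2}{\theta^2\,N^{\,2-2C_*/\ln(1/\theta)}} .
\]
This is \eqref{new}. In particular, it holds under \eqref{angle} and \eqref{growth} uniformly in $0<\nu\le\rho$, and under \eqref{relative} with $\theta=\arcsin\alpha$.
\end{remark}

\begin{remark}
Some loss in the exponent is necessary. Consider methods that stay in $x^0$ plus the span of the answers, as ours does. Vasin and Gasnikov \cite[Remark~4.2]{lower} show that under \eqref{relative} with $\alpha=\sin\theta$, for all large $N$, such methods have error at least $LR^2N^{-2+2\theta/\pi}/162$ on some quadratic. The same bound holds for the weaker oracle \eqref{oracle}.

We do not determine the optimal exponent. Our threshold $\theta_0$ is very small, and the constants are too large for practical use. For $\theta_0<\theta<\pi/2$ we prove only the rate of Theorem~\ref{fw}, and we leave open whether directions alone permit acceleration at every acute angle.
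\end{remark}

\subsection{Strongly convex case}
\begin{theorem}\label{strong}
Under the assumptions of Theorem~\ref{main}, let $f$ also be $\mu$-strongly convex with known $\mu$. Then accuracy $\varepsilon<\mu R^2$ is reached after at most
\[
e^{C_*/\beta}\left(\frac{8L}\mu\right)^{(1+\beta)/2}\left\lceil\log_4\frac{\mu R^2}\varepsilon\right\rceil
\]
queries.
\end{theorem}
\begin{proof}
Let $R_k=2^{-k}R$ and suppose that $\|x^k-x^*\|\le R_k$. Apply Theorem~\ref{main} from $x^k$ with radius $R_k$ and accuracy $\mu R_k^2/8$, and call the output $x^{k+1}$. Strong convexity gives $\|x^{k+1}-x^*\|\le R_{k+1}$. After $k\ge1$ restarts the gap is at most $4^{-k}\mu R^2/2$.
\end{proof}

\begin{remark}
The conjugate gradient result \cite[Theorem~6.2]{vasin} assumes \eqref{relative} with $\alpha<\sqrt{\mu/L}$ and uses exact minimization over planes. Theorem~\ref{strong} has the slightly larger exponent $(1+\beta)/2$. In exchange, the admissible angle does not depend on $L/\mu$, and only the oracle \eqref{oracle} is used.
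\end{remark}

\end{document}
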